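# A Speed Limit for Prescheduled Margin Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The momentum method of Ji, Srebro and Telgarsky maximizes the margin at rate $\widetilde O(1/t^2)$ at every iterate. We prove that no predetermined choice of nonnegative step sizes and momentum factors improves this exponent. More generally, consider any method whose iterates are predetermined convex combinations of past normalized gradients of the exponential loss, multiplied by a nondecreasing scale. Every such method has iterates with worst-case margin error $\Omega(\ln n/(\bar\gamma t^2\ln t))$, which matches the best known upper bound for the class up to the factor $\ln t$. Oracle lower bounds give only the exponent $3$, and no oracle argument can give our bound, since adaptive algorithms beat it. We also show that a scale growing faster than every polynomial forfeits acceleration: the worst-case error is then at least $t^{-1-o(1)}$ at every large $t$.

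## 1 Introduction

On linearly separable data, gradient descent with the exponential loss approaches the maximum margin $\bar\gamma$, with an error that decays logarithmically (Soudry et al., 2018). Dividing the gradient by the empirical risk $\mathcal R$ improves the error to $O(1/t)$ (Ji & Telgarsky, 2021). Ji, Srebro and Telgarsky (2021) accelerated the dual problem and arrived at the iteration

$$
g_t=\beta_t\Big(g_{t-1}+\frac{\nabla\mathcal R(w_t)}{\mathcal R(w_t)}\Big),\qquad
w_{t+1}=w_t-\theta_t\Big(g_t+\frac{\nabla\mathcal R(w_t)}{\mathcal R(w_t)}\Big),\qquad w_0=g_{-1}=0. \tag{1.1}
$$

With $\theta_t=1$ and $\beta_t=t/(t+1)$, every iterate has margin error $O(\ln n\ln t/(\bar\gamma t^2))$ on $n$ examples. Wang et al. (2023) removed the factor $\ln t$ by changing $\theta_t$.

Could a cleverer schedule also change the exponent? Adaptive algorithms with the same access to the data are now known to be polynomially faster (Karmarkar et al., 2026), so there is no information-theoretic obstacle. On a fixed nondegenerate dataset, suitably rescaling the iterates even gives exponential convergence (Wang, Min & Wu, 2024).

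**Contributions.** We show that the exponent cannot be changed. Our results cover all methods of the form

$$
w_t=-H_t\sum_{j<t}c_{t,j}\,\frac{\nabla\mathcal R(w_j)}{\mathcal R(w_j)}, \tag{1.2}
$$

where the probability vectors $c_t$ and the nondecreasing scales $H_t$ are fixed before the data is seen. This includes (1.1) with arbitrary $\theta_t,\beta_t\ge0$, however large or irregular. It also allows unbounded memory, upward rescaling, and discarding old gradients.

Our main result, Theorem 3.1, says that for large $S$ every range $[S,S^{12}]$ contains a time $t$ with worst-case error $\Omega(\ln n/(\bar\gamma t^2\ln t))$. Polynomially many examples suffice. So among guarantees that hold along the whole trajectory, as that of Ji et al. does, dual acceleration is optimal in this class up to logarithmic factors in $t$.

Our second result, Theorem 4.1, applies at each individual time. If $H_t$ grows superpolynomially, then the worst-case error is at least $t^{-1-o(1)}$, essentially the rate without momentum.

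Section 5 lists what remains open. Proofs not given in the main text are in the appendices.

### 1.1 Related Work

The closest lower bound is due to Kornowski and Shamir (2025). For any deterministic algorithm making $t$ matrix-vector products with the data, they construct a dataset of margin $\widetilde\Omega(t^{-3/2})$ that it fails to separate. Thus $\bar\gamma(\bar\gamma-\gamma(w_t))=\widetilde\Omega(t^{-3})$. Wu and Fang (2026) treat randomized algorithms for the associated matrix game. To our knowledge, no better exponent was known for (1.1) with arbitrary schedules.

Our bound is larger by a factor of roughly $t$, and it cannot hold in their generality. Karmarkar et al. (2026) reach additive error $\widetilde O(t^{-3/2})$ with $t$ products. When $\bar\gamma=t^{-2/3}$, this is below our lower bound $\Omega(t^{-4/3})$.

Predetermined schedules have been studied extensively for smooth convex functions. Arjevani and Shamir (2016) obtain lower bounds from polynomial approximation on quadratics. Ma and Chen (2026) and Ma and Zhang (2026) treat gradient descent and the heavy-ball method. These results do not transfer directly, because the only objectives available here have the form $\ln\mathcal R$. Such a function has bounded gradient, and its Hessian has trace at most one.

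We borrow four ideas.

- Staggered affine pieces that are discovered one at a time come from Nemirovski and Yudin (1983) and Nemirovski (1994). Guzmán and Nemirovski (2015) use a smoothed version.
- Penalizing a long step immediately after it is taken is the mechanism behind anytime lower bounds for gradient descent (Kornowski & Shamir, 2024; Tsai et al., 2026).
- Lemma B.1 is a simplified, weaker form of the construction of Kornowski and Shamir (2025).
- The gap $G$ in Section 3.1 is the suboptimality in the objective of Soheili and Peña (2012).

## 2 Notation

A dataset consists of pairs $(x_i,y_i)$ with $\|x_i\|\le1$ and $y_i\in\{\pm1\}$, and it may contain repetitions. Unmarked norms are Euclidean. The matrix $Z$ has rows $z_i^\top$, where $z_i=-y_ix_i$. We write

$$
\gamma(w)=\frac{\min_i y_i\langle w,x_i\rangle}{\|w\|},\qquad \gamma(0)=0,\qquad \bar\gamma=\max_w\gamma(w).
$$

The risk $\mathcal R(w)$ is the average of $\exp\langle w,z_i\rangle$. Hence $\nabla\mathcal R(w)/\mathcal R(w)=Z^\top q$, where $q$ is the probability vector proportional to $\exp(Zw)$.

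A *schedule* consists of numbers $0=H_0\le H_1\le H_2\le\cdots$ and probability vectors $c_t=(c_{t,0},\dots,c_{t,t-1})$ for $t\ge1$. A finite schedule is extended by repeating its last iterate.

> **Algorithm 1.** Input: a matrix $Z$ and a schedule. Set $w_0=0$. For $t=0,1,2,\dots$:
> 1. Let $q_t$ be the probability vector proportional to $\exp(Zw_t)$.
> 2. Set $w_{t+1}=-H_{t+1}\sum_{j\le t}c_{t+1,j}Z^\top q_j$.

To see that (1.1) is a special case, note that

$$
w_t-w_{t+1}=\theta_tZ^\top q_t+\theta_t\sum_{j\le t}\beta_j\beta_{j+1}\cdots\beta_t\,Z^\top q_j .
$$

So $-w_t$ is a combination of the vectors $Z^\top q_j$ with nonnegative, data-independent coefficients, and their sum is nondecreasing in $t$.

## 3 A Lower Bound for Algorithm 1

**Theorem 3.1.** *There are absolute constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$ and $S^{200}\le n\le e^S$ be integers. For every schedule there is a time $t\in[S,S^{12}]$ such that, for each $\bar\gamma\in[\sqrt{\ln n}/t,\,1/2]$, some dataset with at most $n$ examples and maximum margin $\bar\gamma$ satisfies*

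$$
\gamma(w_t)\le\bar\gamma-\frac{c\,\ln n}{\bar\gamma\,t^2\ln t}.
$$

The schedule may depend on $n$ and $S$. Taking $n=S^{200}$ and $\bar\gamma=1/2$ shows that, for any $\alpha>0$, no schedule guarantees error $\mathrm{polylog}(n)/t^{2+\alpha}$ at all iterates. We have not optimized any constants.

Section 3.1 explains the idea and removes $\bar\gamma$ from the problem. Sections 3.2 and 3.3 build the two parts of the hard dataset, and Section 3.4 combines them.

### 3.1 Motivation and a Reduction

The following calculation is informal. Suppose $H_t\approx\theta t^2$. If $\theta$ is bounded, then the softmax is too coarse to resolve errors below $\ln n/t^2$. A faster method therefore needs a large $\theta$, and we must show that this does not help.

We first arrange for $w_t/H_t$ to drift a distance $D\approx\sqrt{\ln n/H_t}$ over about $t$ steps. We then hide $K$ examples, called *walls*, in orthogonal directions whose diagonal lies along the drift. During $K$ steps, the drift lowers the inner product with each wall by $V\approx D\sqrt K/t$.

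If the walls are staggered by $\ln t/H_t$, then each gradient reveals only one new wall, and the last wall is violated before the method can react to it. The staggering is affordable when $K\ln t/H_t\lesssim V$. The largest such $K$ gives

$$
V\approx\frac{D^2H_t}{t^2\ln t}\approx\frac{\ln n}{t^2\ln t},
$$

in which $\theta$ has cancelled. A proof must also handle the walls' effect on the drift, the case $K>t$, and schedules with no regularity.

Fix a schedule and put $h_t=H_t/64$. A *core* is a finite multiset $\mathcal C$ of vectors of norm at most $4$. Its trajectory is

$$
u_t=\sum_{j<t}c_{t,j}\,\mathbb E_{v\sim Q_j}[v]\quad(t\ge1),
$$

where $Q_0$ is uniform on $\mathcal C$, and $Q_j(v)\propto\exp(-h_j\langle v,u_j\rangle)$ for $j\ge1$. Let $u^*$ be the point of least norm in the convex hull of $\mathcal C$, and define the *gap*

$$
G(u)=\tfrac12\|u\|^2+\tfrac12\|u^*\|^2-\min_{v\in\mathcal C}\langle v,u\rangle .
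$$

Since the minimum is at most $\langle u^*,u\rangle$, we have

$$
G(u)\ge\tfrac12\|u-u^*\|^2. \tag{3.1}
$$

For $r>0$, call a core *$r$-hard at time $t$* if $G(u_t)\ge r$ and $\|u^*\|^2\le10^4r$. Appending a constant coordinate turns a hard core into a hard dataset.

**Lemma 3.2.** *If a core is $r$-hard at time $t$, then for each $\bar\gamma\in[25\sqrt r,1/2]$ there is a dataset of the same size, with maximum margin $\bar\gamma$, on which $\gamma(w_t)\le\bar\gamma-r/(200\bar\gamma)$.*

### 3.2 The Drift

Fix an integer $L\ge1$ and a number $D\in(0,1/2]$, and put $\lambda=D^2/L$. For $\omega\in\{0,1\}^L$, let $\bar\omega$ be the mean of its entries. The *drift core* consists of the $2^L$ real numbers $D(1+\bar\omega)$.

To describe its trajectory, let $F(x)=1/(1+e^x)$ and $\mu_0=\nu_0=1/2$, and set

$$
\mu_t=\sum_{j<t}c_{t,j}F\big(\lambda h_j(1+\mu_j)\big),\qquad
\nu_t=\sum_{j<t}c_{t,j}F(\lambda h_j).
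$$

Both sequences lie in $(0,1/2]$. We write $\mu_t(\lambda)$ and $\nu_t(\lambda)$ when $\lambda$ varies. Note that $\nu_t(\lambda)$ is nonincreasing in $\lambda$.

**Lemma 3.3.** *For every $t\ge1$:*

1. *The drift core has $u^*=D$ and $G(u_t)=D^2\mu_t^2/2$.*
2. *We have $\nu_t(3\lambda/2)\le\mu_t(\lambda)\le\nu_t(\lambda)$.*
3. *If $\lambda h_t\le1/2$, then $\mu_t\ge1/4$.*
4. *Suppose that $\tilde\mu_0=1/2$ and $\tilde\mu_k=\sum_{j<k}c_{k,j}F(\lambda h_j(1+\tilde\mu_j+\pi_j))$ for all $k\ge1$, where all $\pi_j\ge0$. Then*
$$
\tilde\mu_t\le\nu_t\qquad\text{and}\qquad|\tilde\mu_t-\mu_t|\le\tfrac13\max_{j<t}\pi_j .
$$

Part 4 says that the drift is stable under perturbations, however aggressive the schedule. This is the reason for using $L$ weak independent bits rather than one strong one.

### 3.3 The Walls

The next lemma is the speed limit: the drift cannot quickly enter new territory without producing a bad iterate.

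**Lemma 3.4.** *Fix $L,D,\lambda$ as above, integers $K\ge1$ and $N\ge2$, a level $\mu^\circ\in(0,1/4]$, and $V>0$. Put $\delta=V\sqrt K/D$. Suppose that $a$ is the first time with $\mu_a<\mu^\circ$, that $\mu_b\le\mu^\circ-\delta$ for some $b\in[a,a+K-1]$, and that*

$$
\sum_{j=a}^{a+K-1}\Big(\frac2N+\frac{\ln N}{h_j}\Big)\le\frac V8. \tag{3.2}
$$

*Then there are a core of size $2^L(N+K)^2$ and a time $t\in[a,b]$ with*

$$
\|u^*\|\le3D\qquad\text{and}\qquad G(u_t)\ge V/8-5D^2 .
$$

*If in addition $\nu_b\le\mu^\circ-\delta$, then one can take $t=b$.*

The construction uses two families of walls. The drift runs into the first family. The method can disturb the drift only by putting substantial weight on that family, and doing so drives it into the second.

### 3.4 Margin Analysis

The drift alone handles schedules of moderate scale.

**Proposition 3.5** (weaker version of Theorem 3.1). *If $t\ge1$, $0<r\le1/800$ and $h_t\le L/(400r)$, then some core of size $2^L$ is $r$-hard at time $t$.*

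*Proof.* Take the drift core with $D^2=200r$. Then $\lambda h_t\le1/2$, so Lemma 3.3 gives $\mu_t\ge1/4$. Hence $G(u_t)\ge200r/32\ge r$, while $\|u^*\|^2=200r$. ∎

By Lemma 3.2, this gives error $\Omega(\ln n/(\bar\gamma t^2))$ whenever $H_t=O(t^2)$, as is the case for the schedule of Ji et al.

For a general schedule, we assume that all iterates in $[S,S^{12}]$ are good. We then choose $\lambda$ so that, by Lemma 3.3, the drift must fall below $1/10$ within this range. Lemma 3.4 bounds how far it can fall in each dyadic block of time, and these bounds sum to less than the required distance. Appendix A gives the details.

## 4 Rapidly Growing Scales

Wang, Min and Wu (2024) obtain exponential convergence on a fixed dataset by increasing the norm exponentially, with parameters that depend on the data. If such growth is scheduled in advance, it destroys the worst-case guarantee.

**Theorem 4.1.** *There are absolute constants $c>0$ and $t_0$ with the following property. Suppose that $t\ge t_0$ and $H_S\ge64t^4$ for some integer $1\le S\le t^{1/3}$. Then for each $\bar\gamma\in[t^{-1/2},1/2]$, some dataset with at most $t^{13}$ examples and maximum margin $\bar\gamma$ satisfies*

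$$
\gamma(w_t)\le\bar\gamma-\frac{c}{\bar\gamma\,S\,t}.
$$

If $\ln H_t/\ln t\to\infty$, we can take $S=t^{o(1)}$. If $H_t$ grows exponentially, we can take $S=O(\ln t)$. In both cases the bound holds at every sufficiently large $t$.

Theorem 4.1 follows from Lemma 3.2 and the next lemma with $r=10^{-6}/(St)$. The lemma is also used in the proof of Theorem 3.1.

**Lemma 4.2.** *Let $t$ exceed an absolute constant, and suppose $h_S\ge t^4$ for some integer $1\le S\le t^{1/3}$. For every $r\in[t^{-7/3},\,10^{-6}/(St)]$, some core of size at most $t^{13}$ is $r$-hard at time $t$.*

The proof, in Appendix B, has two cases. If $w_t$ relies heavily on the first $S$ gradients, it inherits their inaccuracy. Otherwise the drift has already taken place, and Lemma 3.4 applies.

## 5 Concluding Remarks and Open Problems

Among methods of the form (1.2), the best rate that can hold at every iterate lies between $\ln n/(\bar\gamma t^2\ln t)$ and $\ln n/(\bar\gamma t^2)$, up to constants. The remaining factor $\ln t$ comes from the spacing of the walls, and we do not know whether it can be removed.

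Theorem 3.1 finds a bad time within a range. It does not rule out a schedule that is faster at one prescribed horizon and poor beforehand. Proposition 3.5 and Theorem 4.1 exclude this for slowly and for very rapidly growing scales, but the intermediate case is open.

The proof also uses nonnegative weights, a nondecreasing scale, and a number of examples that grows with $t$. A method that occasionally shrinks its iterate could see many walls at once. Can a predetermined method exploit this to beat $1/t^2$?

## A Omitted Proofs from Section 3

### Proof of Lemma 3.2

We have $\|u^*\|/8\le12.5\sqrt r\le\bar\gamma/2$. Put

$$
\sigma=\big(\bar\gamma^2-\|u^*\|^2/64\big)^{1/2}\in[\sqrt3\,\bar\gamma/2,\ \bar\gamma].
$$

For each $v\in\mathcal C$, take the example $x_v=(\sigma,v/8)$ with label $+1$. Its norm is at most $1$.

The point of least norm in the convex hull of the examples is $x^*=(\sigma,u^*/8)$. It satisfies $\langle x_v,x^*\rangle\ge\|x^*\|^2$ for all $v$, and $\min_v\langle x_v,w\rangle\le\langle x^*,w\rangle$ for all $w$. So the maximum margin is $\|x^*\|=\bar\gamma$.

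The common first coordinate does not affect the softmax. Since $h_j=H_j/64$, induction gives $q_j=Q_j$ and $w_j=H_j(\sigma,u_j/8)$ for $j\ge1$. If $H_t=0$, the claim is trivial. Otherwise put $x=(\sigma,u_t/8)$ and $e=\bar\gamma-\gamma(x)=\bar\gamma-\gamma(w_t)$.

*Case $\|u_t\|/8>\sigma$.* The angle between $x$ and the first axis exceeds $45^\circ$, while for $x^*$ it is at most $30^\circ$. Therefore

$$
e\ge\bar\gamma(1-\cos15^\circ)\ge\bar\gamma/30\ge r/(200\bar\gamma).
$$

*Case $\|u_t\|/8\le\sigma$.* Expanding the definitions gives

$$
G(u_t)/64=\tfrac12(\|x\|-\bar\gamma)^2+\|x\|\,e .
$$

The map $p\mapsto(\sigma^2+\|p\|^2)^{1/2}$ is $2^{-1/2}$-Lipschitz on the ball of radius $\sigma$, which contains $u_t/8$ and $u^*/8$. By (3.1), the first term on the right is at most $\|u_t-u^*\|^2/256\le G(u_t)/128$. Since $\|x\|\le\sqrt2\,\bar\gamma$, we obtain $e\ge r/(128\sqrt2\,\bar\gamma)\ge r/(200\bar\gamma)$. ∎

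### Proof of Lemma 3.3

1. We claim that $u_t=D(1+\mu_t)$. If this holds at time $j$, or if $j=0$, then $Q_j(\omega)\propto\prod_k\exp(-\lambda h_j(1+\mu_j)\omega_k)$. Each bit therefore has mean $F(\lambda h_j(1+\mu_j))$, and the claim follows by induction. The smallest point of the core is $u^*=D$, so $G(u_t)=\frac12(u_t-D)^2$.

2. This follows because $F$ is decreasing and $1\le1+\mu_j\le3/2$.

3. For $j<t$ we have $\lambda h_j(1+\mu_j)\le3/4<\ln3$, and $F(\ln3)=1/4$.

4. The first inequality holds because $\tilde\mu_j+\pi_j\ge0$. For the second, note that for $x\ge0$,
$$
x|F'(x)|=\frac{x}{2+2\cosh x}\le\frac{x}{4+x^2}\le\frac14 .
$$
So for every $h\ge0$, the map $z\mapsto F(hz)$ is $\frac14$-Lipschitz on $[1,\infty)$. It follows that
$$
|\tilde\mu_t-\mu_t|\le\tfrac14\max_{j<t}\big(|\tilde\mu_j-\mu_j|+\pi_j\big).
$$
Induction completes the proof, since $\frac14(\frac13+1)=\frac13$. ∎

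### Proof of Lemma 3.4

Put $\eta=1/N$. Lemma 3.3(3) gives $h_a>0$. Also $\delta\le\mu^\circ\le1/4$, because $\mu_b>0$.

**Construction.** Choose unit vectors $\xi,f_1,\dots,f_K,f'_1,\dots,f'_K$ in $\mathbb R^{2K+1}$ with

$$
\langle\xi,f_i\rangle=\frac1{2\sqrt K},\qquad\langle f_i,f'_k\rangle=-\frac1{2K}\qquad(1\le i,k\le K),
$$

and with all other pairs orthogonal. To see that they exist, write the prescribed Gram matrix as $I+E$. On the span of the normalized indicator vectors of the three groups, $E$ acts as

$$
\frac12\begin{pmatrix}0&1&0\\1&0&-1\\0&-1&0\end{pmatrix},
$$

and it vanishes on the orthogonal complement. So all eigenvalues of $I+E$ are at least $1-2^{-1/2}>1/4$. The vectors therefore exist and form a basis.

Define offsets by $o_1=\eta$ and $o_{i+1}=o_i+\eta+\ln N/h_{a+i-1}$. By (3.2),

$$
o_K+\eta\le V/8\le D/(8\sqrt K). \tag{A.1}
$$

Let $v_\circ$ be the vector determined by

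$$
\langle v_\circ,\xi\rangle=D,\qquad
\langle v_\circ,f_i\rangle=o_i-\frac{D\mu^\circ}{2\sqrt K},\qquad
\langle v_\circ,f'_i\rangle=o_i .
$$

The last $2K$ of these numbers have absolute value at most $D/(8\sqrt K)$. The eigenvalue bound gives $\|v_\circ\|^2\le4(D^2+D^2/32)\le9D^2$.

Put $f_0=f'_0=0$. Let $\Omega$ be the multiset with $N$ copies of $0$ and one copy of each of $1,\dots,K$. The core consists of the points

$$
v_\circ+D\bar\omega\,\xi+f_i+f'_k,\qquad(\omega,i,k)\in\{0,1\}^L\times\Omega\times\Omega .
$$

It has the stated size, and its points have norm at most $4D+2\le4$. It contains $v_\circ$, so $\|u^*\|\le3D$.

**Dynamics.** Each $Q_t$ is a product distribution over $\omega$, $i$ and $k$. For $1\le i\le K$, let $\rho_{t,i}$ and $\rho'_{t,i}$ be the probabilities of selecting $f_i$ and $f'_i$. Thus

$$
\rho_{t,i}=\frac{\exp(-h_t\langle f_i,u_t\rangle)}{N+\sum_{k=1}^K\exp(-h_t\langle f_k,u_t\rangle)}, \tag{A.2}
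$$

and similarly for $\rho'_{t,i}$. At $t=0$ these probabilities all equal $1/(N+K)$.

For $t\ge1$, define

$$
\tilde\mu_t=\sum_{j<t}c_{t,j}\mathbb E_{Q_j}[\bar\omega],\qquad
p_{t,i}=\sum_{j<t}c_{t,j}\rho_{j,i},\qquad
P_t=\sum_{i=1}^Kp_{t,i},\qquad
\pi_t=\frac{P_t}{2D\sqrt K}.
$$

Define $p'_{t,i}$ and $P'_t$ in the same way from $\rho'$, and put $\tilde\mu_0=1/2$ and $\pi_0=0$. Then

$$
u_t=v_\circ+D\tilde\mu_t\xi+\sum_ip_{t,i}f_i+\sum_ip'_{t,i}f'_i .
$$

Taking inner products gives $\langle\xi,u_t\rangle=D(1+\tilde\mu_t+\pi_t)$, as well as

$$
\langle f_i,u_t\rangle=o_i+p_{t,i}+\frac{D(\tilde\mu_t-\mu^\circ)}{2\sqrt K}-\frac{P'_t}{2K}, \tag{A.3}
$$

$$
\langle f'_i,u_t\rangle=o_i+p'_{t,i}-\frac{P_t}{2K}. \tag{A.4}
$$

The formula for $\langle\xi,u_t\rangle$ shows that each bit has mean $F(\lambda h_t(1+\tilde\mu_t+\pi_t))$ under $Q_t$. So Lemma 3.3(4) applies to $\tilde\mu$.

**The walls are hidden before time $a$.** We claim that $\rho_{t,i},\rho'_{t,i}\le\eta$ for all $i$ and all $t<a$. This is true at $t=0$.

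Suppose it holds before some time $t$ with $1\le t<a$. Then $P_j,P'_j\le K\eta$ for $1\le j\le t$. Lemma 3.3(4) and $\mu_t\ge\mu^\circ$ give

$$
\tilde\mu_t\ge\mu^\circ-\eta\sqrt K/(6D).
$$

So (A.3) is at least $\eta-\eta/12-\eta/2\ge0$, and (A.4) is at least $\eta-\eta/2\ge0$. By (A.2), the claim holds at time $t$.

**At most one wall per family appears in each step.** We show by induction on $i\in\{1,\dots,K\}$ that

$$
\rho_{j,k}\le\eta\qquad\text{for all }k\ge i\text{ and all }j<a+i-1 .
$$

The case $i=1$ was just proved. Assume the statement for some $i<K$, and put $t=a+i-1$. Then $p_{t,i}\le\eta$. For $k>i$, equation (A.3) gives

$$
\langle f_k-f_i,u_t\rangle\ge o_{i+1}-o_i-\eta=\ln N/h_t .
$$

Hence $\rho_{t,k}\le\rho_{t,i}/N\le\eta$, which completes the induction. The same argument applies to $\rho'$, using (A.4). In particular,

$$
p_{t,K}\le\eta\quad\text{and}\quad p'_{t,K}\le\eta\qquad\text{for }1\le t\le a+K-1. \tag{A.5}
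$$

**The last wall of one family is violated.** Suppose first that $\tilde\mu_b\le\mu^\circ-\delta/2$. By Lemma 3.3(4), this is automatic if $\nu_b\le\mu^\circ-\delta$. Then (A.1), (A.3) and (A.5) give

$$
\langle f_K,u_b\rangle\le V/8-V/4=-V/8 .
$$

Otherwise $\tilde\mu_b-\mu_b>\delta/2$. By Lemma 3.3(4), some $t<b$ has $\pi_t>3\delta/2$, which means $P_t/(2K)>3V/2$. This time exceeds $a$, because $P_j/(2K)\le\eta/2<V$ for $1\le j\le a$. Now (A.1), (A.4) and (A.5) give

$$
\langle f'_K,u_t\rangle\le V/8-3V/2\le-V/8 .
$$

In either case we have $t\in[a,b]$ and $f\in\{f_K,f'_K\}$ with $\langle f,u_t\rangle\le-V/8$. Since $v_\circ+f$ belongs to the core,

$$
G(u_t)\ge\tfrac12\|u_t\|^2-\langle v_\circ,u_t\rangle+V/8\ge V/8-\tfrac12\|v_\circ\|^2\ge V/8-5D^2. \qquad∎
$$

### Proof of Theorem 3.1

Set

$$
T=S^{12},\qquad N=T^4,\qquad L=\lfloor\tfrac12\log_2n\rfloor,\qquad A=\frac{L}{\ln N},
$$

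and for $t\ge1$ set

$$
r_t=\frac{10^{-12}A}{t^2},\qquad V_t=4\cdot10^4\,r_t,\qquad D_t=100\sqrt t\,V_t .
$$

For large $S$ we have $\frac12\ln n\le L\le\ln n$ and $1\le A\le L\le S$. We also have, for all $K,t\le T$,

$$
2^L(N+K)^2\le4S^{96}\sqrt n\le n,\qquad 2K/N\le V_t/16. \tag{A.6}
$$

It suffices to find $t\in[S,T]$ and a core of size at most $n$ that is $r_t$-hard at time $t$. The theorem then follows from Lemma 3.2, because $25\sqrt{r_t}\le\sqrt{\ln n}/t$ and $A\ge\ln n/(96\ln t)$. **Assume that no such time and core exist.**

Suppose Lemma 3.4, applied with our $L,N$ and some $K\le T$, produces a time $t$ with

$$
t\in[S,T],\qquad V\ge V_t,\qquad D^2\le800r_t. \tag{A.7}
$$

Then $G(u_t)\ge5000r_t-4000r_t\ge r_t$ and $\|u^*\|^2\le7200r_t$, contrary to the assumption. So (A.7) is impossible.

**Step 1: bounds on the scale.** Proposition 3.5 gives

$$
h_t>L/(400r_t)\qquad\text{for all }t\in[S,T]. \tag{A.8}
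$$

At $t=S^3$ we have $t^{-7/3}\le r_t\le10^{-6}/(St)$ and $t^{13}\le n$, provided $S$ is large. Lemma 4.2, whose proof does not use this theorem, therefore gives

$$
h_S<S^{12}. \tag{A.9}
$$

**Step 2: the drift cannot finish early.** Put $\lambda_t=D_t^2/L$. We claim that

$$
\nu_t(\lambda_t)>1/5\qquad\text{for all }t\in[S,T]. \tag{A.10}
$$

Suppose this fails at $t$. We apply Lemma 3.4 with $D=D_t$, $V=V_t$, $K=b=t$ and $\mu^\circ=1/4$, so that $\delta=1/100$. Since $\mu_t\le\nu_t\le1/5\le\mu^\circ-\delta$, the first time $a$ with $\mu_a<1/4$ lies in $[1,t]$.

Lemma 3.3(3) gives $h_a>1/(2\lambda_t)$. So the left side of (3.2) is at most

$$
\frac{V_t}{16}+2t\lambda_t\ln N=\frac{V_t}{16}+\frac{2\cdot10^4\,t^2V_t^2}{A}=\frac{V_t}{16}+8\cdot10^{-4}\,V_t\le\frac{V_t}8 .
$$

Moreover, $D_t^2=16(A/t)r_t\le16r_t$. The last sentence of Lemma 3.4 now yields (A.7), a contradiction.

**Step 3: choosing the drift.** Let $s$ minimize $h_t/t$ over the integers $t\in[S,T]$. From now on, fix

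$$
\lambda=\frac1{2h_s},\qquad D^2=L\lambda,\qquad\mu_t=\mu_t(\lambda).
$$

By the choice of $s$,

$$
\lambda h_k\ge k/(2s)\qquad\text{for all }k\in[S,T]. \tag{A.11}
$$

By (A.8), $D^2<200r_s$. By (A.9), $h_s\le sh_S/S\le T^2/S$, and hence $D^2\ge LS/(2T^2)\ge200r_T$.

Let $t^*$ be the first time with $200r_{t^*}\le D^2$. Then $s<t^*\le T$. Since $r_{t^*-1}\le4r_{t^*}$,

$$
D^2\le800r_t\qquad\text{for all }1\le t\le t^*. \tag{A.12}
$$

If $\mu_{t^*}\ge1/10$, then the drift core is $r_{t^*}$-hard at time $t^*$, by Lemma 3.3(1) and (A.12). Therefore $\mu_{t^*}<1/10$.

Let $k_0$ be the least integer $k\ge s$ with $D_k^2<\frac32D^2$. It exists because $D_k$ is proportional to $k^{-3/2}$. We claim that $\mu_t\ge1/5$ whenever $t<k_0$ and $t\le T$. For $t\le s$, this follows from Lemma 3.3(3). For $s<t<k_0$ we have $\lambda_t\ge3\lambda/2$, so Lemma 3.3(2) and (A.10) give

$$
\mu_t\ge\nu_t(3\lambda/2)\ge\nu_t(\lambda_t)>1/5 .
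$$

In particular, $k_0\le t^*$. Writing $m_t=\min\{1/5,\mu_0,\dots,\mu_t\}$, we have shown

$$
m_{k_0-1}-m_{t^*}>1/10. \tag{A.13}
$$

**Step 4: the speed limit on a dyadic block.** Let $k=2^ik_0\le t^*$ with $i\ge0$, and consider the block of times $[k,\min\{2k-1,t^*\}]$. By (A.8), $h_kV_k\ge100L\ge100\ln N$. Hence

$$
K=\min\Big\{k,\Big\lfloor\frac{h_kV_k}{16\ln N}\Big\rfloor\Big\}
$$

satisfies

$$
K\ge1\qquad\text{and}\qquad\frac1{\sqrt K}\le\frac1{\sqrt k}+\sqrt{\frac{32\ln N}{h_kV_k}} .
$$

Split the block into at most $2k/K$ intervals, each containing at most $K$ times. We claim that on each such interval $[a',b']$,

$$
m_{a'-1}-m_{b'}<\delta:=V_k\sqrt K/D .
$$

Suppose not, and put $\mu^\circ=m_{a'-1}$. Then some $b\in[a',b']$ has $\mu_b\le\mu^\circ-\delta$. The first time $a$ with $\mu_a<\mu^\circ$ lies in $[a',b]$, so $b\le a+K-1$. Condition (3.2) holds with $V=V_k$, by (A.6) and because $K\ln N/h_k\le V_k/16$. Lemma 3.4 then produces a time in $[k,t^*]$, and by (A.12) this time satisfies (A.7). This contradiction proves the claim.

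Summing over the intervals, the decrease of $m$ across the block is at most

$$
\begin{aligned}
\frac{2kV_k}{D\sqrt K}
&\le\frac{2\sqrt k\,V_k}{D}+\sqrt{\frac{128\,k^2V_k\ln N}{D^2h_k}}\\
&=\frac{D_k}{50D}+\sqrt{\frac{5.12\cdot10^{-6}}{\lambda h_k}}\\
&\le\frac{2^{-3i/2}}{40}+\frac{2^{-i/2}}{300}.
\end{aligned}
$$

The last line uses $D_k=2^{-3i/2}D_{k_0}$ and $D_{k_0}<\sqrt{3/2}\,D$, together with $\lambda h_k\ge2^{i-1}$ from (A.11).

The blocks cover $[k_0,t^*]$. Summing over $i$ gives

$$
m_{k_0-1}-m_{t^*}\le\frac2{40}+\frac4{300}<\frac1{10},
$$

which contradicts (A.13). ∎

## B Omitted Proofs from Section 4

We first show that an accurate iterate cannot put much weight on a short initial segment of gradients. The construction simplifies that of Kornowski and Shamir (2025).

**Lemma B.1.** *For every integer $S\ge1$ there is a core of size $2S+1$, with $u^*=0$, such that $G(u_t)\ge1/(2048S^4)$ whenever $t\ge S$ and $\sum_{j<S}c_{t,j}\ge1/4$.*

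*Proof.* Put $\alpha=1/(4S^{3/2})$. In $\mathbb R^{2S}$, let $\zeta_0=\alpha\mathbf 1$ and $\zeta_S=0$. We will choose orthonormal vectors $\zeta_1,\dots,\zeta_{S-1}$ orthogonal to $\mathbf 1$. The core consists of the origin of $\mathbb R^S$ and the points

$$
v_i=\sum_{k=1}^S\big(\zeta_{k-1}(i)-\zeta_k(i)\big)e_k,\qquad1\le i\le2S .
$$

Thus $u^*=0$. Orthonormality gives $\sum_{k=1}^{S-1}\zeta_k(i)^2\le1$, so $\|v_i\|\le2\sqrt{\alpha^2+1}\le4$.

Put $u_0=0$. We choose the $\zeta_k$ inductively so that $u_j\in\mathrm{span}(e_1,\dots,e_j)$ for all $j<S$. Suppose $j\le S-2$, and that $\zeta_1,\dots,\zeta_j$ and $u_0,\dots,u_j$ have been determined. They determine $Q_0,\dots,Q_j$, since these distributions involve only the first $j$ coordinates of the points.

Choose a unit vector $\zeta_{j+1}$ orthogonal to $\mathbf 1$, to $\zeta_1,\dots,\zeta_j$, and to the vectors $(Q_l(v_i))_{i\le2S}$ for $l\le j$. There are at most $2j+2<2S$ constraints, so this is possible. Every later $\zeta_k$ satisfies the same constraints. Hence the means of $Q_0,\dots,Q_j$ lie in $\mathrm{span}(e_1,\dots,e_{j+1})$ and do not depend on later choices. The same is then true of $u_{j+1}$.

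Now fix $j<S$ and write $u=u_j$, so that $u(S)=0$. Summation by parts gives

$$
\big(\langle v_i,u\rangle\big)_{i\le2S}=\alpha\,u(1)\,\mathbf 1+\chi,\qquad\chi=\sum_{k=1}^{S-1}\big(u(k+1)-u(k)\big)\zeta_k .
$$

By Cauchy–Schwarz, $\|\chi\|\ge|u(1)|/\sqrt S$. The entries of $\chi$ sum to zero, so its negative entries sum to $-\|\chi\|_1/2$. Some entry is therefore at most $-\|\chi\|/(4S)\le-\alpha|u(1)|$. It follows that $\langle v_i,u_j\rangle\le0$ for some $i$, and so $Q_j$ gives the origin probability at most $1/2$.

Let $\hat e=S^{-1/2}\sum_ke_k$. By telescoping, $\langle v_i,\hat e\rangle=1/(4S^2)$ for every $i$. The mean of $Q_j$ thus has inner product at least $1/(8S^2)$ with $\hat e$ when $j<S$, and nonnegative inner product for all $j$. Under the hypothesis on $c_t$, we get $\|u_t\|\ge1/(32S^2)$, and (3.1) completes the proof. ∎

### Proof of Lemma 4.2

If $\sum_{j<S}c_{t,j}\ge1/4$, then Lemma B.1 gives a core with $u^*=0$ and

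$$
G(u_t)\ge\frac1{2048S^4}\ge\frac1{2048St}\ge r .
$$

Otherwise we apply Lemma 3.4 with

$$
V=10r,\quad K=b=t,\quad N=t^4,\quad L=\lceil\ln N\rceil,\quad D=20\sqrt t\,V,\quad\mu^\circ=\tfrac14 ,
$$

so that $\delta=1/20$. The upper bound on $r$ gives $D^2=400tV^2\le V/(250S)$. The lower bound on $r$ gives $\lambda h_S\ge t^{1/3}/L\ge3$ for large $t$. Splitting the sum defining $\nu_t$ at $j=S$, we get

$$
\mu_t\le\nu_t\le\tfrac14\cdot\tfrac12+F(3)<\tfrac15=\mu^\circ-\delta .
$$

So the first time $a$ with $\mu_a<1/4$ lies in $[1,t]$.

It remains to check (3.2). For $j\ge a$, Lemma 3.3(3) gives $\ln N/h_j\le2\lambda\ln N\le2D^2$. We use this bound for the at most $S$ indices $j<S$, and we use $h_j\ge t^4$ for the rest. The left side of (3.2) is then at most

$$
2SD^2+\frac{2+4\ln t}{t^3}\le\frac V{125}+\frac V{16}\le\frac V8
$$

for large $t$, since $V\ge t^{-7/3}$.

The last sentence of Lemma 3.4 gives a core with

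$$
G(u_t)\ge V/8-V/50\ge r\qquad\text{and}\qquad\|u^*\|^2\le9D^2\le r .
$$

Its size is $2^L(N+t)^2\le8N^3\le t^{13}$. ∎
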